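# Robinson Stability along Solution Sets: Necessary and Sufficient Conditions with Exact Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer and Mordukhovich gave a first-order sufficient condition for Robinson stability of parametric constraint systems. For an unsplit system with a convex constraint set and a nonisolated solution, it amounts to Robinson's constraint qualification. We remove this limitation by linearizing along a set of unperturbed solutions. For arbitrary closed constraint sets we obtain a strictly weaker condition, prove that it is necessary and sufficient for the stability of all systems that agree with the given one to first order, and compute the largest stability bound among them. We also weaken the known second-order condition and characterize the cones of perturbations under which metric subregularity persists uniformly. The criteria become pointbased for super-regular sets and for affine nominal systems over unions of polyhedra.

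## 1. Introduction and Discussion

We consider *parametric constraint systems* (PCS)
$$g(p,x)\in C,\qquad x\in\mathbb R^n,\ p\in P,\tag{1.1}$$
in which $P$ is a topological space, $C\subset\mathbb R^l$ is closed, and $g$ is smooth in $x$. Let $\Gamma(p):=\{x\mid g(p,x)\in C\}$, fix $\bar x\in\Gamma(\bar p)$, and put
$$\bar z:=g(\bar p,\bar x),\quad A:=\nabla_xg(\bar p,\bar x),\quad f:=g(\bar p,\cdot),\quad h(p,x):=g(p,x)-f(x).$$
We call $f(x)\in C$ the *nominal system* and $r(p,x):=\operatorname{dist}(g(p,x);C)$ the *residual*.

**Definition 1.1 (Robinson stability [9]).** System (1.1) has the *Robinson stability* (RS) property at $(\bar p,\bar x)$ if, for some $\kappa\ge0$,
$$\operatorname{dist}(x;\Gamma(p))\le\kappa\,r(p,x)\quad\text{for all }(p,x)\text{ near }(\bar p,\bar x).\tag{1.2}$$
The infimum of such $\kappa$ is the *exact bound* $\operatorname{rob}g$.

Estimate (1.2) for $p=\bar p$ alone is the *metric subregularity constraint qualification* (MSCQ) for the nominal system. We denote its exact bound by $\kappa_f$.

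For convex cones $C$, Robinson [13] showed that his constraint qualification characterizes stability under all smooth perturbations. Gfrerer and Mordukhovich [9] treated restricted perturbations and closed sets. They split the system as
$$g=(g_1,g_2),\qquad C=C_1\times C_2\subset\mathbb R^{l_1}\times\mathbb R^{l_2},\tag{1.3}$$
where $g_2(p,x)\in C_2$ is known to have RS. Let $K_0$ be their *image derivative*, the cone of limiting directions of $g(p,\bar x)-\bar z$. Write $A_i:=\nabla_xg_i(\bar p,\bar x)$ and use superscripts for the blocks of vectors. Their main result [9, Theorem 3.5] yields RS under two hypotheses. First, for all $v\in K_0$ and $t_k\downarrow0$ there is $u$ with
$$\liminf_{k\to\infty}\operatorname{dist}(\bar z+t_k(v+Au);C)/t_k=0.\tag{1.4}$$
Second, for all nonzero $(v,u)\in K_0\times\mathbb R^n$,
$$\Big[\lambda\in\prod_{i=1}^2N_{C_i}(\bar z^i;v^i+A_iu),\ A^*\lambda=0\Big]\Longrightarrow\lambda^1=0.\tag{1.5}$$

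The pairs with $v=0$ make (1.5) restrictive. Suppose that $C$ is convex and $\bar x$ is not isolated in $\Gamma(\bar p)$. Then $Au\in T_C(\bar z)$ for some $u\ne0$, and $N_C(\bar z;Au)=N_C(\bar z)\cap\{Au\}^\perp$ contains all of $N_C(\bar z)\cap\ker A^*$. For $l_2=0$, condition (1.5) is then Robinson's constraint qualification, however small $K_0$ is.

Benko, Gfrerer and Outrata [4] applied the results of [9] to the relative Aubin property. Bai and Ye [3, Proposition 3.3] proved a directional version, which keeps the requirement at $v=0$. Cuong and Kruger [6] describe uniform subregularity through slopes and coderivatives at nearby infeasible points, and Mehlitz and Minchenko [12] use conditions of constant rank type. For convex $C$, the directional stability theorems of Arutyunov, Avakov and Izmailov [1, 2] give distance estimates at those pairs for which $g(p,x)$ lies in the sum of $C$ and a narrow cone.

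We replace $\bar x$ by a set $S$ of nominal solutions and linearize at base points moving in $S$. The choice $S=\{\bar x\}$ recovers [9, Theorem 3.5]. With $S=\Gamma(\bar p)$, the requirement at $v=0$ is replaced by MSCQ, which is necessary for RS.

Section 2 collects the tools. Section 3 contains the main result, Theorem 3.5, a characterization with an exact bound for arbitrary closed sets and splittings. Section 4 weakens the second-order hypothesis of [9, Theorem 4.3]. Section 5 extends Robinson's equivalence to cones of perturbations and replaces (1.4) by an ordinary tangent cone condition in one direction per connected component. Section 6 treats super-regular sets, including convex ones. There, apart from a null set of perturbation directions, RS of an individual system is equivalent to MSCQ together with solvability of its linearization. Section 7 discusses what remains open.

## 2. Preliminaries from Variational Analysis

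Norms are Euclidean, $\mathbb B(x;\rho)$ is a closed ball, and $t_k\downarrow0$ means $0<t_k\to0$. We put $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.

The contingent, regular normal and limiting normal cones $T_D$, $\widehat N_D$, $N_D$ are those of [15]. Normal cones are empty outside $D$. The *directional limiting normal cone* $N_D(z;w)$ of [8] consists of the limits of $\lambda_k\in\widehat N_D(z+t_kw_k)$ with $t_k\downarrow0$ and $w_k\to w$. Using $N_D$ in place of $\widehat N_D$ gives the same cone.

Every sequence of closed sets $D_k\ni0$ has a subsequence converging to a closed set $D$, in the sense that $\operatorname{dist}(\cdot;D_k)\to\operatorname{dist}(\cdot;D)$ pointwise [15, Theorem 4.18 and Corollary 4.7].

Our *standing assumptions* are as follows.

- For $p$ near $\bar p$, the mapping $g(p,\cdot)$ is $\mathcal C^1$ on a fixed neighborhood of $\bar x$. Both $g$ and $\nabla_xg$ are continuous at $(\bar p,\bar x)$.
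- The subsystem $g_2(p,x)\in C_2$ has RS with exact bound $\gamma$. Its solution set is $\Omega(p)$. The unsplit case is $l_2=0$, $\Omega(p)=\mathbb R^n$, $\gamma=0$.
- The point $\bar p$ has a countable neighborhood base. This costs no generality in the sufficient conditions; see Remark 3.8(i).

Whenever $p_k\to\bar p$ and $x_k,y_k\to\bar x$, the mean value inequality gives
$$\begin{aligned}g(p_k,y_k)-g(p_k,x_k)&=A(y_k-x_k)+o(\|y_k-x_k\|),\\ h(p_k,y_k)-h(p_k,x_k)&=o(\|y_k-x_k\|).\end{aligned}\tag{2.1}$$

**Lemma 2.1 (normals to inverse images [9, Lemma 2.1]).** *Let $D$ be closed and let $\varphi$ be $\mathcal C^1$ near $y\in\varphi^{-1}(D)$. Suppose that $\operatorname{dist}(x;\varphi^{-1}(D))\le\kappa\operatorname{dist}(\varphi(x);D)$ for $x$ near $y$. Then each $\eta\in N_{\varphi^{-1}(D)}(y)$ equals $\nabla\varphi(y)^*\nu$ for some $\nu\in N_D(\varphi(y))$ with $\|\nu\|\le\kappa\|\eta\|$.*

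Let $\operatorname{rob}_1g$ be the infimum of those $\kappa$ for which (1.2) holds subject to $x\in\Omega(p)$. It equals $\operatorname{rob}g$ in the unsplit case.

**Lemma 2.2 (reduction to the stable subsystem).** *If $(p_k,x_k)\to(\bar p,\bar x)$, then for large $k$ there are $x_k'\in\Omega(p_k)$ with*
$$\|x_k'-x_k\|\le(\gamma+o(1))\operatorname{dist}(g_2(p_k,x_k);C_2).$$
*Moreover,*
$$\operatorname{rob}_1g\le\operatorname{rob}g\le\gamma+(1+\gamma\|A_1\|)\operatorname{rob}_1g,$$
*so RS is equivalent to $\operatorname{rob}_1g<\infty$.*

*Proof.* The first assertion is RS of the subsystem. By (2.1),
$$r(p_k,x_k')\le(1+\gamma\|A_1\|+o(1))\,r(p_k,x_k).$$
The triangle inequality gives the upper bound. The lower bound is immediate. ∎

The next lemma is a form of the penalization argument customary in regularity theory; compare [6, 7, 9].

**Lemma 2.3 (approximate multipliers).** *Let $(p_k,x_k)\to(\bar p,\bar x)$ with $x_k\in\Omega(p_k)$, and put $r_k:=r(p_k,x_k)$. Suppose that $\alpha_k>0$, $\alpha_kr_k\to0$, and $\operatorname{dist}(x_k;\Gamma(p_k))>\alpha_kr_k$. Then for large $k$ there are $y_k\in\Omega(p_k)$, $c_k\in C_1$, unit vectors $\mu_k\in N_{C_1}(c_k)$, vectors $\eta_k\in N_{\Omega(p_k)}(y_k)$, and numbers $0<\rho_k\le r_k$ such that*
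$$\|y_k-x_k\|\le\alpha_kr_k,\qquad g_1(p_k,y_k)-c_k=\rho_k\mu_k,\qquad\|A_1^*\mu_k+\eta_k\|\le\alpha_k^{-1}+o(1).$$

*Proof.* We have $r_k>0$ because $x_k\notin\Gamma(p_k)$. Let $y_k$ minimize
$$\operatorname{dist}(g_1(p_k,x);C_1)+\alpha_k^{-1}\|x-x_k\|$$
over the compact set $\Omega(p_k)\cap\mathbb B(x_k;2\alpha_kr_k)$. Comparison with $x_k$ gives $\|y_k-x_k\|\le\alpha_kr_k$ and $\rho_k:=r(p_k,y_k)\le r_k$. In particular $y_k\notin\Gamma(p_k)$, so $\rho_k>0$.

Let $c_k$ be a nearest point of $C_1$ to $g_1(p_k,y_k)$. Then $\mu_k:=(g_1(p_k,y_k)-c_k)/\rho_k$ is a unit normal to $C_1$ at $c_k$. The point $y_k$ locally minimizes $\|g_1(p_k,x)-c_k\|+\alpha_k^{-1}\|x-x_k\|$ over $\Omega(p_k)$. The first term is smooth near $y_k$ and the second is $\alpha_k^{-1}$-Lipschitz. The optimality condition [15, Theorem 8.15] provides $\eta_k\in N_{\Omega(p_k)}(y_k)$ with $\|\nabla_xg_1(p_k,y_k)^*\mu_k+\eta_k\|\le\alpha_k^{-1}$. Finally, $\nabla_xg_1(p_k,y_k)\to A_1$. ∎

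## 3. First-Order Characterization of Robinson Stability

An *anchor set* is a set $S$, locally closed around $\bar x$, with $\bar x\in S\subset\Gamma(\bar p)$. Only its part near $\bar x$ matters. Fix such a set and define the *gauge*
$$\omega(p,x):=\|h(p,x)\|+\operatorname{dist}(x;S).$$
It tends to zero at $(\bar p,\bar x)$ and is $2$-Lipschitz in $x$ near that point.

**Definition 3.1 (first-order data along an anchor set).**

**(a)** A pair $(v,T)$ is a *linearization along $S$* if there are $p_k\to\bar p$, $a_k\to\bar x$ in $S$, and $t_k\downarrow0$ with
$$h(p_k,a_k)/t_k\to v,\qquad(C-f(a_k))/t_k\to T=T^1\times T^2.$$
It is *solvable* if $L(v,T):=\{u\mid v+Au\in T\}$ is nonempty. The vectors $v$ that occur form a closed cone $K_S(g)$. Let $\theta$ be the infimum of those $\kappa\ge0$ for which every linearization satisfies
$$\operatorname{dist}(u;L(v,T))\le\kappa\operatorname{dist}(v+Au;T)\quad\text{whenever }v^2+A_2u\in T^2.$$

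**(b)** A *test sequence* consists of $(p_k,x_k)\to(\bar p,\bar x)$ with $x_k\in\Omega(p_k)$ and $\omega_k:=\omega(p_k,x_k)>0$, together with $c_k\in C_1$, $\mu_k$ and $\eta_k$ such that
$$\|c_k-g_1(p_k,x_k)\|=o(\omega_k),\quad\mu_k\in N_{C_1}(c_k),\quad\|\mu_k\|=1,\quad\eta_k\in N_{\Omega(p_k)}(x_k).$$
Let $\sigma$ be the infimum of $\liminf_k\|A_1^*\mu_k+\eta_k\|$ over all test sequences. A test sequence is *degenerate* if $A_1^*\mu_k+\eta_k\to0$.

**(c)** The class $\mathcal E_S(g)$ consists of the mappings $\tilde g=(g_1+e,g_2)$ that satisfy the standing assumptions and have the following property: for each $\varepsilon>0$, the inequalities $\|e\|\le\varepsilon\omega$ and $\|\nabla_xe\|\le\varepsilon$ hold near $(\bar p,\bar x)$.

If $\sigma$ is finite, a diagonal argument gives a test sequence with $\|A_1^*\mu_k+\eta_k\|\to\sigma$. Along sequences generating $(v,T)$, and for any $u_k\to u$, formula (2.1) yields
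$$g(p_k,a_k+t_ku_k)=f(a_k)+t_k(v+Au)+o(t_k),\qquad\frac{r(p_k,a_k+t_ku_k)}{t_k}\to\operatorname{dist}(v+Au;T).\tag{3.1}$$
The same holds for each block separately.

We first treat points whose residual is small relative to the gauge. Say that $(E_\kappa)$ holds if there is $\delta>0$ such that
$$\operatorname{dist}(x;\Gamma(p))\le\kappa r(p,x)$$
for all $(p,x)$ near $(\bar p,\bar x)$ with $x\in\Omega(p)$ and $r(p,x)\le\delta\omega(p,x)$.

**Lemma 3.2 (correction of small residuals).**

**(a)** *Property $(E_\kappa)$ holds for every $\kappa>1/\sigma$.*

**(b)** *If $(E_\kappa)$ fails for every $\kappa$, there is a degenerate test sequence with $g_1(p_k,x_k)-c_k=\rho_k\mu_k$ and $\rho_k>0$.*

*Proof.* For (a), suppose that $(E_\kappa)$ fails and put $\alpha_k:=\kappa$. For (b), put $\alpha_k:=k$. In both cases there are $(p_k,x_k)\to(\bar p,\bar x)$ with
$$x_k\in\Omega(p_k),\qquad r_k:=r(p_k,x_k)\le k^{-2}\omega(p_k,x_k),\qquad\operatorname{dist}(x_k;\Gamma(p_k))>\alpha_kr_k.$$
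Apply Lemma 2.3. Since $\|y_k-x_k\|=o(\omega(p_k,x_k))$, we have $\omega(p_k,y_k)/\omega(p_k,x_k)\to1$. Hence $(p_k,y_k,c_k,\mu_k,\eta_k)$ is a test sequence. In case (a) it gives the contradiction $\sigma\le1/\kappa$. In case (b) it is the required sequence. ∎

**Lemma 3.3 (role of the linearizations).**

**(a)** *If RS holds, then every linearization is solvable and $\theta\le\operatorname{rob}_1g$.*

**(b)** *If every linearization is solvable and $(E_\kappa)$ holds, then RS holds and $\operatorname{rob}_1g\le\max\{\theta,\kappa\}$.*

*Proof.* (a) Let $p_k,a_k,t_k$ generate $(v,T)$. Since $r(p_k,a_k)\le\|h(p_k,a_k)\|=O(t_k)$, there are $y_k\in\Gamma(p_k)$ with $y_k-a_k=O(t_k)$. By (3.1), every cluster point of $(y_k-a_k)/t_k$ lies in $L(v,T)$.

Now let $v^2+A_2u\in T^2$. By (3.1) and Lemma 2.2 there are $u_k\to u$ with $a_k+t_ku_k\in\Omega(p_k)$. There are then $a_k+t_ku_k'\in\Gamma(p_k)$ with
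$$\|u_k'-u_k\|\le(\operatorname{rob}_1g+o(1))\,r(p_k,a_k+t_ku_k)/t_k.$$
A cluster point $u'$ of $u_k'$ lies in $L(v,T)$ and satisfies $\|u'-u\|\le\operatorname{rob}_1g\cdot\operatorname{dist}(v+Au;T)$.

(b) Take any $(p_k,x_k)\to(\bar p,\bar x)$ with $x_k\in\Omega(p_k)$ and $r_k:=r(p_k,x_k)>0$. Put $d_k:=\operatorname{dist}(x_k;\Gamma(p_k))$. We first show that $d_k=O(r_k)$ along a subsequence.

If $r_k\le\delta\omega(p_k,x_k)$ infinitely often, then $d_k\le\kappa r_k$ for those $k$. Otherwise $\omega(p_k,x_k)=O(r_k)$. Let $a_k$ be a nearest point of $S$ to $x_k$. By (2.1),
$$\|x_k-a_k\|=O(r_k),\qquad s_k:=\|h(p_k,a_k)\|=O(r_k).\tag{3.2}$$
If $s_k=0$ infinitely often, then $a_k\in\Gamma(p_k)$ for those $k$, and the claim follows.

In the remaining case, a subsequence of $p_k,a_k,s_k$ generates a linearization. Let $u$ solve it. By (3.1) and Lemma 2.2 there are $u_k\to u$ such that $x_k':=a_k+s_ku_k\in\Omega(p_k)$. These points satisfy
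$$r(p_k,x_k')=o(s_k),\qquad\omega(p_k,x_k')\ge\|h(p_k,x_k')\|=s_k+o(s_k).$$
Thus $(E_\kappa)$ applies at $x_k'$ and gives $\operatorname{dist}(x_k';\Gamma(p_k))=o(s_k)$. With (3.2) this proves $d_k=O(r_k)$. Hence $\operatorname{rob}_1g<\infty$, and RS holds.

For the bound, we may assume $\operatorname{rob}_1g>\kappa$ and choose the sequence so that $d_k/r_k\to\operatorname{rob}_1g$. Then (3.2) holds. Along a subsequence, $p_k,a_k$ and $t_k:=r_k$ generate a linearization $(v,T)$, and $(x_k-a_k)/r_k\to u$. By (3.1), $\operatorname{dist}(v+Au;T)=1$ and $v^2+A_2u\in T^2$. So some $u'\in L(v,T)$ has $\|u'-u\|\le\theta$. The residual at $(p_k,a_k+r_ku')$ is $o(r_k)$, and RS now gives $d_k\le\theta r_k+o(r_k)$. ∎

The idea of destroying subregularity by a sum of small bumps appears in Gfrerer [7]. Here we scale the bumps by the gauge.

**Lemma 3.4 (worst-case perturbation).** *Some $\tilde g\in\mathcal E_S(g)$ satisfies $\operatorname{rob}_1\tilde g\ge1/\sigma$.*

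*Proof.* We may assume $\sigma<\infty$. Take a test sequence with
$$\sigma_k:=\|\nabla_xg_1(p_k,x_k)^*\mu_k+\eta_k\|\to\sigma.$$
By moving $x_k,c_k,\mu_k,\eta_k$ slightly for each fixed $k$, we may assume that $\mu_k$ and $\eta_k$ are regular normals. Pass to a subsequence with $\omega_{k+1}<\omega_k/4$. After discarding finitely many terms, $\omega(p_k,\cdot)$ takes values in $[\omega_k/2,3\omega_k/2]$ on $B_k:=\mathbb B(x_k;\omega_k/4)$. Consequently the sets $\{p_k\}\times B_k$ are pairwise disjoint.

Fix $k\ge2$. For $\rho>0$, consider the points $y\in\Omega(p_k)$ with
$$\|y-x_k\|\le k\rho,\qquad c_k+\rho\mu_k+g_1(p_k,y)-g_1(p_k,x_k)\in C_1.\tag{3.3}$$
Adding the defining inequalities of the two regular normals gives
$$\rho+\langle\nabla_xg_1(p_k,x_k)^*\mu_k+\eta_k,y-x_k\rangle\le o(\rho)\quad\text{as }\rho\downarrow0,$$
uniformly over these $y$. We can therefore choose $0<\rho_k\le\omega_k/(8k)$ so that all such $y$, for $\rho=\rho_k$, satisfy
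$$(1-1/k)\rho_k\le\sigma_k\|y-x_k\|.\tag{3.4}$$

Let $\beta:\mathbb R^n\to[0,1]$ be smooth, equal to one on $\mathbb B(0;1/8)$, and supported in the interior of $\mathbb B(0;1/4)$. Define
$$e(p,x):=\sum_{k\ge2:\ p_k=p}\beta\Big(\frac{x-x_k}{\omega_k}\Big)\big(c_k+\rho_k\mu_k-g_1(p_k,x_k)\big).$$
The $k$th term has norm $o(\omega_k)$ and derivative $o(1)$, uniformly in $x$. The supports are disjoint, so the series converges in $\mathcal C^1$ for each $p$. Since $\omega\to0$ at $(\bar p,\bar x)$, any finite number of the sets $\{p_k\}\times B_k$ miss some neighborhood of that point. Thus $\tilde g:=(g_1+e,g_2)\in\mathcal E_S(g)$.

The residual of $\tilde g$ at $(p_k,x_k)$ is at most $\rho_k$. Every solution $y$ of $\tilde g(p_k,y)\in C$ within distance $k\rho_k$ of $x_k$ satisfies (3.3) with $\rho=\rho_k$. By (3.4), the distance from $x_k$ to the solution set is at least $\rho_k\min\{k,(1-1/k)/\sigma_k\}$. The minimum tends to $1/\sigma$. ∎

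We can now prove the main result.

**Theorem 3.5 (characterization of Robinson stability with exact bound).** *For any closed set $C$, any splitting (1.3), and any anchor set $S$, the following are equivalent under the standing assumptions.*

**(i)** *Every linearization along $S$ is solvable, and $\sigma>0$.*

**(ii)** *The system $\tilde g(p,x)\in C$ has RS at $(\bar p,\bar x)$ for every $\tilde g\in\mathcal E_S(g)$.*

*If they hold, then (1.1) has RS and*
$$\max_{\tilde g\in\mathcal E_S(g)}\operatorname{rob}_1\tilde g=\max\{\theta,1/\sigma\}.\tag{3.5}$$

*Proof.* Let $\tilde g=(g_1+e,g_2)\in\mathcal E_S(g)$. It has the same $\bar z$, $A$ and $\Omega$ as $g$. Since $\omega(\bar p,\cdot)$ vanishes on $S$, we have $\tilde g(\bar p,\cdot)=f$ on $S$ near $\bar x$. Since $\omega(\bar p,x)\le\omega(p,x)$,
$$\tilde h(p,x)-h(p,x)=\big(e(p,x)-e(\bar p,x),0\big)=o(\omega(p,x)).$$
Hence $\tilde\omega=(1+o(1))\omega$, and $\tilde h-h=o(\|h\|)$ at points of $S$. The two systems therefore have the same linearizations and test sequences, and so the same $\theta$ and $\sigma$.

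If (i) holds, Lemmas 3.2(a) and 3.3 applied to $\tilde g$ give RS and
$$\theta\le\operatorname{rob}_1\tilde g\le\max\{\theta,1/\sigma\}.$$
The mapping in Lemma 3.4 attains the upper bound. Conversely, (ii) implies solvability by Lemma 3.3(a), and it implies $\sigma>0$ by Lemma 3.4. ∎

We next express the condition $\sigma>0$ through multipliers. Let $\Lambda_S(v,u)$ be the set of limits of $\lambda_k\in N_C(z_k)$, where, for some $a_k\to\bar x$ in $S$ and $t_k\downarrow0$,
$$z_k=f(a_k)+t_k(v+Au)+o(t_k),\qquad\operatorname{dist}(a_k+t_ku;S)=t_k\|u\|+o(t_k).\tag{3.6}$$
This set depends only on the nominal system and $S$. In particular, $\Lambda_{\{\bar x\}}(v,u)=N_C(\bar z;v+Au)$.

**Lemma 3.6 (limits of test sequences).** *Consider a test sequence with bounded $\eta_k$, and put $z_k:=(c_k,g_2(p_k,x_k))$. Along a subsequence there are $\lambda_k=(\mu_k,\nu_k)\in N_C(z_k)$ converging to some $\lambda$ with*
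$$\|\lambda^1\|=1,\qquad A^*\lambda=\lim_k(A_1^*\mu_k+\eta_k),$$
*and $\lambda\in\Lambda_S(v,u)$ for a nonzero pair $(v,u)\in K_S(g)\times\mathbb R^n$.*

*Proof.* RS of the subsystem and Lemma 2.1 give $\eta_k=\nabla_xg_2(p_k,x_k)^*\nu_k$ with $\nu_k\in N_{C_2}(g_2(p_k,x_k))$ and $\|\nu_k\|\le(\gamma+1)\|\eta_k\|$. So we may assume $\lambda_k\to\lambda$, and the two equalities follow.

Let $a_k$ be a nearest point of $S$ to $x_k$, and put $t_k:=\omega_k$. Along a subsequence, $(x_k-a_k)/t_k\to u$ and $h(p_k,a_k)/t_k\to v\in K_S(g)$. By (2.1), $\|u\|+\|v\|=1$. Both relations in (3.6) follow from (2.1), from $z_k=g(p_k,x_k)+o(t_k)$, and from the choice of $a_k$. ∎

**Corollary 3.7 (first-order verification along an anchor set).** *Suppose that for all $v\in K_S(g)$, $a_k\to\bar x$ in $S$, and $t_k\downarrow0$ there is $u$ with*
$$\liminf_{k\to\infty}\operatorname{dist}(f(a_k)+t_k(v+Au);C)/t_k=0.$$
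*Suppose also that for all nonzero $(v,u)\in K_S(g)\times\mathbb R^n$,*
$$[\lambda\in\Lambda_S(v,u),\ A^*\lambda=0]\Longrightarrow\lambda^1=0.\tag{3.7}$$
*Then (1.1) has RS and (3.5) holds.*

*Proof.* The first hypothesis makes every linearization solvable. By Lemma 3.6, the second excludes degenerate test sequences. Apply Theorem 3.5. ∎

**Remark 3.8 (comparison with the known criterion).**

**(i)** The case $S=\{\bar x\}$ of Corollary 3.7 contains [9, Theorem 3.5], since the directional normal cone to a product lies in the product of the directional normal cones.

That theorem allows any topological space $P$, with an auxiliary function $\zeta$, continuous at $\bar p$, in the definition of $K_0$. To cover this, choose decreasing open neighborhoods $V_j$ of $\bar p$ and balls $U_j$ around $\bar x$ such that $\|g-\bar z\|$, $\|\nabla_xg-A\|$ and $|\zeta-\zeta(\bar p)|$ are below $1/j$ on $V_j\times U_j$. In the topology generated by the $V_j$, we have $K_{\{\bar x\}}(g)\subset K_0$. The standing assumptions hold in that topology if $V_1$ is small enough, and RS in it implies RS in the original one.

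**(ii)** Enlarging $S$ decreases $\omega$ and shrinks $\mathcal E_S(g)$. Thus condition (i) of Theorem 3.5 is strongest for $S=\{\bar x\}$ and weakest for $S=\Gamma(\bar p)$. Examples 5.3 and 6.3 show that the gain is strict.

**(iii)** If $S=\Gamma(\bar p)$ and MSCQ holds, then $\Lambda_S(0,u)=\emptyset$ for $u\ne0$. Indeed, the first relation in (3.6) and MSCQ give $\operatorname{dist}(a_k+t_ku;S)=o(t_k)$, contrary to the second. So (3.7) has to be checked only for $v\ne0$.

## 4. Second-Order Conditions along Anchor Sets

In this section $P\subset\mathbb R^m$, and $g:\mathbb R^m\times\mathbb R^n\to\mathbb R^l$ is twice differentiable at $(\bar p,\bar x)$. All derivatives of $g$ are taken at that point. We use the curvatures introduced in [9]:
$$\overline\chi_D(\lambda,z;s):=\lim_{\varepsilon\downarrow0}\sup\Big\{\frac{\langle\lambda,s'-s\rangle}{\tau}\ \Big|\ 0<\tau<\varepsilon,\ \|s'-s\|<\varepsilon,\ z+\tau s'\in D\Big\},$$
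$$\underline\chi_D(\lambda,z;s):=\lim_{\varepsilon\downarrow0}\inf\Big\{\frac{\langle\lambda,s'-s\rangle}{\tau}\ \Big|\ 0<\tau<\varepsilon,\ \|s'-s\|<\varepsilon,\ \operatorname{dist}(\lambda;N_D(z+\tau s'))<\varepsilon\Big\}.$$

**Theorem 4.1 (second-order verification with fewer multipliers).** *Let every linearization along $S$ be solvable. Suppose that $\lambda^1=0$ for each $\lambda\in\ker A^*$ that has both of the following properties.*

**(a)** *$\lambda\in\Lambda_S(v,u)$ for some nonzero $(v,u)\in K_S(g)\times\mathbb R^n$.*

**(b)** *For some nonzero $\xi=(w,d)\in T_P(\bar p)\times\mathbb R^n$ and $s:=\nabla g\,\xi$, we have $\lambda\in N_C(\bar z;s)$ and*
$$\tfrac12\langle\nabla^2\langle\lambda,g\rangle\xi,\xi\rangle+\overline\chi_P(\nabla_pg^*\lambda,\bar p;w)\ge\underline\chi_C(\lambda,\bar z;s).$$

*Then (1.1) has RS.*

*Proof.* Suppose that RS fails. By Lemma 3.3(b), $(E_\kappa)$ fails for every $\kappa$. Apply Lemma 3.6 to the sequence from Lemma 3.2(b). This gives $z_k$ and $\lambda_k\to\lambda\in\ker A^*$, where $\|\lambda^1\|=1$ and (a) holds. We verify (b) by the expansion used in the proof of [9, Theorem 4.3].

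Put $\tau_k:=\|p_k-\bar p\|+\|x_k-\bar x\|$. Then $0<\omega_k=O(\tau_k)$, so $\rho_k=o(\tau_k)$. Along a subsequence,
$$(w_k,d_k):=(p_k-\bar p,x_k-\bar x)/\tau_k\to\xi=(w,d)\ne0,\qquad s_k:=(z_k-\bar z)/\tau_k\to s=\nabla g\,\xi.$$
Thus $w\in T_P(\bar p)$ and $\lambda\in N_C(\bar z;s)$. For large $k$,
$$\langle\lambda,z_k-g(p_k,x_k)\rangle=-\rho_k\langle\lambda^1,\mu_k\rangle\le0.$$
Taylor's formula and $A^*\lambda=0$ therefore give
$$\frac{\langle\lambda,s_k-s\rangle}{\tau_k}\le\frac{\langle\nabla_pg^*\lambda,w_k-w\rangle}{\tau_k}+\tfrac12\langle\nabla^2\langle\lambda,g\rangle\xi,\xi\rangle+o(1).$$
The lower limit on the left is at least $\underline\chi_C(\lambda,\bar z;s)$. The upper limit of the first term on the right is at most $\overline\chi_P(\nabla_pg^*\lambda,\bar p;w)$. So (b) holds, which contradicts $\lambda^1\ne0$. ∎

In [9, Theorem 4.3], the equality $\lambda^1=0$ is required of all $\lambda\in\ker A^*$ satisfying (b). Since our solvability hypothesis is necessary for RS, Theorem 4.1 applies whenever that theorem does. Example 6.3 shows that the converse fails.

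## 5. Robinson Stability over Cones of Perturbations

Let $l_2=0$. Fix the nominal system, an anchor set $S$, and a closed cone $K\ni0$, not necessarily convex. A *$K$-perturbation* is any triple $(P,\bar p,g)$ satisfying the standing assumptions with $g(\bar p,\cdot)=f$ and $K_S(g)\subset K$. The *canonical* one is $g(p,x)=f(x)+p$ with $P=K$ and $\bar p=0$. Define
$$\sigma_K:=\inf\big\{\|A^*\lambda\|\ \big|\ \|\lambda\|=1,\ \lambda\in\Lambda_S(v,u),\ (0,0)\ne(v,u)\in K\times\mathbb R^n\big\}.$$

By Lemma 3.6, every $K$-perturbation has $\sigma\ge\sigma_K$. For the canonical one, sequences as in (3.6) with $\|\lambda\|=1$ give the test sequence $(t_kv,\,a_k+t_ku,\,z_k,\,\lambda_k/\|\lambda_k\|,\,0)$. Hence $\sigma=\sigma_K$ in that case, and Lemma 3.6 shows that $\sigma_K$ is attained when finite. We also have
$$\operatorname{rob}g'\ge1/\sigma_K\quad\text{for some }K\text{-perturbation }g'.\tag{5.1}$$

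To see this for $\sigma_K<\infty$, take $\tilde g$ and $p_k$ from the proof of Lemma 3.4 applied to the canonical perturbation. On $P':=\{0\}\cup\{1/k\mid k\ge2\}$, put $g'(0,\cdot):=f$ and $g'(1/k,\cdot):=\tilde g(p_k,\cdot)$. As $k\to\infty$ and $a\to\bar x$ in $S$, we have $g'(1/k,a)-f(a)=p_k+o(\|p_k\|)$. Thus $K_S(g')\subset K$, and the lower bound in that proof gives (5.1).

**Theorem 5.1 (Robinson's equivalence for restricted perturbations).** *The following are equivalent.*

**(i)** *Every $K$-perturbation has RS.*

**(ii)** *We have*
$$\Lambda_S(v,u)\cap\ker A^*\subset\{0\}\quad\text{for all nonzero }(v,u)\in K\times\mathbb R^n,\tag{5.2}$$
*and, for each $a\in S$ near $\bar x$, every connected component of $K\setminus\{0\}$ meets $T_C(f(a))+\operatorname{rge}\nabla f(a)$.*

*They imply*
$$K\subset T_C(f(a))+\operatorname{rge}\nabla f(a)\quad\text{for all }a\in S\text{ near }\bar x.\tag{5.3}$$
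*If $S=\Gamma(\bar p)$, they are also equivalent to:*

**(iii)** *For some $\varepsilon>0$, the system $f(x)+p\in C$ with $p\in K_\varepsilon:=\{p\mid\operatorname{dist}(p;K)\le\varepsilon\|p\|\}$ has RS at $(0,\bar x)$.*

*Proof.* Condition (5.2) is equivalent to $\sigma_K>0$, because $\sigma_K$ is attained when finite.

(i)⟹(ii). Condition (5.2) follows from (5.1). Let $a\in S$ be near $\bar x$ and let $v\in K$. RS of the canonical perturbation gives $y_t=a+O(t)$ with $f(y_t)+tv\in C$ as $t\downarrow0$. A cluster point $u$ of $(y_t-a)/t$ satisfies $v+\nabla f(a)u\in T_C(f(a))$. This proves (5.3).

(ii)⟹(i). We use a continuation argument. Write $\Phi(p):=\{x\mid f(x)+p\in C\}$. The canonical gauge is at least $\|p\|$. So Lemma 3.2(a) provides $\kappa,\delta>0$ such that
$$\operatorname{dist}(x;\Phi(p))\le\kappa\operatorname{dist}(f(x)+p;C)\tag{5.4}$$
whenever $p\in K$, $\|p\|<\delta$, $\|x-\bar x\|<\delta$, and $\operatorname{dist}(f(x)+p;C)\le\delta\|p\|$.

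The unit vectors of $K$ form a compact set. Two points in one of its components are joined by a finite chain in this set with steps at most $\delta$. The number of steps can be bounded by a fixed $N$. Indeed, cover the set by finitely many sets of diameter at most $\delta$. A shortest chain has at most two points in each of them. Put $M:=1+\kappa\delta+\kappa(1+N\delta)$.

Take a unit vector $v\in K$, a point $a\in S$ near $\bar x$, and $t>0$ with $\|a-\bar x\|+Mt<\delta$. By (ii), the component of $v$ contains a unit vector $v_0$ with $v_0+\nabla f(a)u\in T_C(f(a))$ for some $u$. Choose $0<s<t$ with
$$s\|u\|\le t,\qquad\operatorname{dist}(f(a+su)+sv_0;C)\le\delta s.$$
By (5.4), some $y_0\in\Phi(sv_0)$ has $\|y_0-a\|\le(1+\kappa\delta)t$.

Move the parameter from $sv_0$ along its ray to $tv_0$, and then along the scaled chain to $tv$. This gives $q_0,\dots,q_j\in K$ with
$$\|q_i-q_{i-1}\|\le\delta\|q_i\|,\qquad\sum_i\|q_i-q_{i-1}\|\le(1+N\delta)t.$$
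Successive applications of (5.4) give $y_i\in\Phi(q_i)$ with $\|y_i-y_{i-1}\|\le\kappa\|q_i-q_{i-1}\|$. Each application is legitimate because all these points stay within $Mt$ of $a$. Consequently,
$$\operatorname{dist}(a;\Phi(p))\le M\|p\|\quad\text{for all }a\in S\text{ near }\bar x\text{ and all small }p\in K.$$

Now let $(v,T)$ be a linearization of any $K$-perturbation, generated with $a_k$ and $t_k$. There are $y_k\in\Phi(t_kv)$ with $y_k-a_k=O(t_k)$, and a cluster point of $(y_k-a_k)/t_k$ lies in $L(v,T)$. Since also $\sigma\ge\sigma_K>0$, Theorem 3.5 gives (i).

(i)⟹(iii). If (iii) fails, choose $(p_k,x_k)\to(0,\bar x)$ with $p_k\in K_{1/k}$ at which (1.2) fails for $f(x)+p$ with $\kappa=k$. Restricting $p$ to $\{0,p_1,p_2,\dots\}$ gives a $K$-perturbation without RS.

(iii)⟹(ii) for $S=\Gamma(\bar p)$. Inclusion (5.3) follows as before, and $p=0$ gives MSCQ. By Remark 3.8(iii), it remains to consider $\lambda\in\Lambda_S(v,u)$ with $v\ne0$. In (3.6) we may take $\lambda_k\in\widehat N_C(z_k)$. Put $x_k:=a_k+t_ku$. Then $p_k:=z_k-f(x_k)=t_kv+o(t_k)$ is interior to $K_\varepsilon$ for large $k$.

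Fix such a $k$. For small $\rho>0$, RS with some modulus $\kappa$ gives $y\in\Phi(p_k+\rho\lambda_k)$ with $\|y-x_k\|\le\kappa\rho\|\lambda_k\|$. Since $\lambda_k$ is a regular normal,
$$\langle\lambda_k,f(y)-f(x_k)+\rho\lambda_k\rangle\le o(\rho).$$
Letting $\rho\downarrow0$ gives $\|\lambda_k\|\le\kappa\|\nabla f(x_k)^*\lambda_k\|$. Hence $\|\lambda\|\le\kappa\|A^*\lambda\|$, which proves (5.2). ∎

For $S=\{\bar x\}$, Theorem 5.1 shows that the unsplit condition (1.5) cannot be weakened if only the cone $K_0$ is known about the perturbation. It also allows (1.4) to be replaced by $v\in T_C(\bar z)+\operatorname{rge}A$ for one $v$ in each component of $K_0\setminus\{0\}$.

In the next criterion only finitely many distinct cones occur. The perturbations may be nonlinear in $x$.

**Corollary 5.2 (affine nominal systems over unions of polyhedra).** *Let $f$ be affine and let $C$ be a finite union of convex polyhedra. Put $S:=\Gamma(\bar p)$ and $D:=T_C(\bar z)$. Every $K$-perturbation has RS if and only if both of the following hold:*

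**(a)** *$N_D(v+Au)\cap\ker A^*\subset\{0\}$ for all $v\in K\setminus\{0\}$ and $u\in\mathbb R^n$;*

**(b)** *$K\subset T_D(Au)+\operatorname{rge}A$ whenever $Au\in D$.*

*Proof.* Locally $C=\bar z+D$ and $S=\bar x+A^{-1}D$, so (b) is (5.3). It remains to show that (a) is equivalent to (5.2).

If (a) fails at $(v,u)$ with a unit vector $\lambda$, then
$$\big(v/k,\ \bar x+u/k,\ \bar z+(v+Au)/k,\ \lambda,\ 0\big)$$
is a degenerate test sequence for the canonical perturbation. So $\sigma_K=0$, and (5.2) fails.

Conversely, let $0\ne\lambda\in\Lambda_S(v,u)\cap\ker A^*$ with $(v,u)\in K\times\mathbb R^n$ nonzero. Polyhedral multifunctions are metrically subregular [14], so $v\ne0$ by Remark 3.8(iii). The hyperplanes defining the pieces of $D$ partition $\mathbb R^l$ into finitely many relatively open convex cones, and $N_D$ is constant on each of them. Along a subsequence, the points $z_k-\bar z$ from (3.6) lie in one such cone $F$. Then $\lambda\in N_D(w)$ for all $w\in F$, and hence for all $w\in\operatorname{cl}F$. By (3.6), $v\in\operatorname{cl}(F+\operatorname{rge}A)$. This set equals $\operatorname{cl}F+\operatorname{rge}A$, since $\operatorname{cl}F$ is polyhedral. Thus (a) fails. ∎

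**Example 5.3 (a degenerate complementarity system).** Let $f(x)=(x_1,x_2,x_2)$, $\bar x=0$, and
$$C=\{z\in\mathbb R^3\mid z_1\ge0,\ z_2\ge0,\ z_1z_2=0,\ z_3\le0\}.$$
The kernel of $A^*$ is spanned by $\lambda=(0,-1,1)$. This vector violates (1.5) at $v=0$, $u=(1,0)$, so [9, Theorem 3.5] applies to no perturbation.

Suppose that $v_3<v_2$. A nonzero multiple of $\lambda$ can be normal at $z=v+Au\in C$ only if $z_3=0$. But then $z_2>0$, and all normals at $z$ have second component zero. So (a) holds for $v$. Condition (b) holds because $(0,0,v_3-v_2)\in T_C(Au)$ whenever $Au\in C$.

For nonzero $v$ with $v_3=v_2$, condition (a) fails at $v+Au=0$. For $v_3>v_2$, condition (b) fails at $u=0$. Thus all $K$-perturbations have RS exactly when $K\setminus\{0\}\subset\{v\mid v_3<v_2\}$.

## 6. Applications to Super-Regular Constraint Systems

Following Lewis, Luke and Malick [11], we call $C$ *super-regular* at $\bar z$ if, for every $\varepsilon>0$,
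$$\langle\lambda,z'-z\rangle\le\varepsilon\|\lambda\|\,\|z'-z\|\quad\text{for all }z,z'\in C\text{ near }\bar z\text{ and }\lambda\in N_C(z).\tag{6.1}$$
Then $N_C(\bar z)=\widehat N_C(\bar z)$, and $T_C(\bar z)$ is convex. Convex and prox-regular sets are super-regular. By Lemma 2.1, so are the subamenable sets of [9]. Throughout this section $S=\Gamma(\bar p)$.

**Theorem 6.1 (pointbased criterion under MSCQ).** *Let $C$ be super-regular at $\bar z$. For a closed cone $K$, consider the condition*
$$\big[\lambda\in N_C(\bar z),\ A^*\lambda=0,\ 0\ne v\in K,\ \langle\lambda,v\rangle\ge0\big]\Longrightarrow\lambda^1=0.\tag{6.2}$$

**(a)** *If MSCQ holds and (6.2) holds for $K=K_S(g)$, then the split system (1.3) has RS.*

**(b)** *Let $l_2=0$. Every $K$-perturbation has RS if and only if MSCQ and (6.2) hold. In that case the largest exact bound among the $K$-perturbations is $\max\{\kappa_f,1/\sigma_K\}$.*

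*Proof.* (a) Suppose that RS fails. By Lemma 2.2 there are $(p_k,x_k)\to(\bar p,\bar x)$ with $x_k\in\Omega(p_k)$ and $d_k/r_k\to\infty$, where $d_k:=\operatorname{dist}(x_k;\Gamma(p_k))$ and $r_k:=r(p_k,x_k)>0$. Apply Lemma 2.3 with $\alpha_k:=\min\{r_k^{-1/2},d_k/(2r_k)\}\to\infty$.

The resulting $\eta_k$ are bounded. Representing them by Lemma 2.1 as in the proof of Lemma 3.6, we obtain, along a subsequence,
$$z_k:=g(p_k,y_k)-\rho_k(\mu_k,0)\in C,\qquad\lambda_k=(\mu_k,\nu_k)\in N_C(z_k),\qquad\lambda_k\to\lambda.$$
Here $\lambda\in N_C(\bar z)$, $A^*\lambda=0$, and $\|\lambda^1\|=1$.

Put $\tau_k:=\rho_k+\|h(p_k,y_k)\|$. Since $\operatorname{dist}(f(y_k);C)\le\tau_k$, MSCQ gives $a_k\in S$ with $a_k-y_k=O(\tau_k)$. By (2.1),
$$f(a_k)-z_k=A(a_k-y_k)-h(p_k,a_k)+\rho_k(\mu_k,0)+o(\tau_k),$$
and this vector is $O(\tau_k)$. Take its scalar product with $\lambda_k$. From (6.1) and $A^*\lambda_k\to0$ we get
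$$\langle\lambda_k,h(p_k,a_k)\rangle\ge\rho_k-o(\tau_k).$$
Along a subsequence, $h(p_k,a_k)/\tau_k\to v\in K_S(g)$ and $\rho_k/\tau_k\to1-\|v\|\ge0$. Hence $\langle\lambda,v\rangle\ge1-\|v\|$. This forces $v\ne0$ and contradicts (6.2).

(b) Sufficiency follows from (a). For necessity, Theorem 5.1 gives RS of $f(x)+p\in C$ on some $K_\varepsilon$. This implies MSCQ and, by the argument for (5.3), the inclusion $K_\varepsilon\subset T_C(\bar z)+\operatorname{rge}A$. A nonzero $\lambda\in N_C(\bar z)\cap\ker A^*$ is therefore nonpositive on $K_\varepsilon$. It is negative on the interior of $K_\varepsilon$, which contains $K\setminus\{0\}$. This proves (6.2).

Every $K$-perturbation has exact bound at least $\kappa_f$. In view of (5.1), it remains to prove $\operatorname{rob}g\le\max\{\kappa_f,1/\sigma_K\}$ for each $K$-perturbation $g$. We may assume $\operatorname{rob}g>0$. Take $(p_k,x_k)\to(\bar p,\bar x)$ with $d_k/r_k\to\operatorname{rob}g$. Put $t_k:=\|h(p_k,x_k)\|$, and assume that $t_k/r_k$ converges in $[0,\infty]$.

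If the limit is infinite, Lemma 3.2(a) gives $\operatorname{rob}g\le1/\sigma_K$.

If the limit is zero, MSCQ gives $a_k\in S$ with $\|a_k-x_k\|\le(\kappa_f+o(1))r_k$. Then $r(p_k,a_k)\le\|h(p_k,a_k)\|=o(r_k)$, and RS yields $\operatorname{rob}g\le\kappa_f$.

In the remaining case we adapt the projection argument of [9, Theorem 3.3]. Let $y_k$ be a nearest point of $\Gamma(p_k)$ to $x_k$. Since $d_k=O(r_k)$, we have $\|h(p_k,y_k)\|=t_k+o(t_k)>0$. Lemma 2.1 gives
$$x_k-y_k=\nabla_xg(p_k,y_k)^*\lambda_k,\qquad0\ne\lambda_k\in N_C(g(p_k,y_k)).$$
Now $(p_k,y_k,g(p_k,y_k),\lambda_k/\|\lambda_k\|,0)$ is a test sequence, so $\|\lambda_k\|\le(1/\sigma_K+o(1))d_k$. Let $z_k$ be a nearest point of $C$ to $g(p_k,x_k)$. By (2.1) and (6.1),
$$d_k^2=\langle\lambda_k,g(p_k,x_k)-z_k\rangle+\langle\lambda_k,z_k-g(p_k,y_k)\rangle+\|\lambda_k\|o(r_k)\le\|\lambda_k\|(r_k+o(r_k)).$$
Thus $\operatorname{rob}g\le1/\sigma_K$. ∎

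For convex $C$, $l_2=0$ and a ray $K$, condition (6.2) is the dual form of the directional regularity condition that goes back to Gollan [10]; see also [5, Section 4.2] and [1]. Theorem 6.1 shows that adding MSCQ yields the distance estimate on a full neighborhood of $\bar x$.

**Corollary 6.2 (characterization for an individual system).** *Let $P\subset\mathbb R^m$, let $g$ be $\mathcal C^1$ in $(p,x)$ on a neighborhood of $(\bar p,\bar x)$ in $\mathbb R^m\times\mathbb R^n$, and let $C$ be super-regular at $\bar z$. Put $B:=\nabla_pg(\bar p,\bar x)$ and $Q:=T_C(\bar z)+\operatorname{rge}A$. Assume that $Bw\notin\operatorname{bd}Q$ for all nonzero $w\in T_P(\bar p)$. Then RS holds if and only if MSCQ holds and $B\,T_P(\bar p)\subset Q$.*

*Proof.* RS implies MSCQ. For $w\in T_P(\bar p)$, choose $p_k=\bar p+t_kw+o(t_k)\in P$ and $a_k=\bar x$. A subsequence generates a linearization $(Bw,T)$ with $T\subset T_C(\bar z)$. Under RS, Lemma 3.3(a) gives $Bw\in Q$.

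For the converse, apply Theorem 6.1(a) with $l_2=0$. Condition (6.2) is trivial if $N_C(\bar z)\cap\ker A^*=\{0\}$. Otherwise, each nonzero element of this cone is negative on $\operatorname{int}Q$, so $0\notin\operatorname{int}Q$. For nonzero $w\in T_P(\bar p)$ we have $Bw\in\operatorname{int}Q$, and hence $Bw\ne0$. The expansion $h(p,a)=B(p-\bar p)+o(\|p-\bar p\|)$ then gives $K_S(g)\setminus\{0\}\subset\operatorname{int}Q$. This proves (6.2). ∎

The cone $Q$ is convex, so the excluded set $\operatorname{bd}Q$ has Lebesgue measure zero.

**Example 6.3 (stability beyond the earlier tests).** Let $P=[0,\infty)$, $C=\mathbb R^3_-$, $(\bar p,\bar x)=(0,0)$, and
$$g(p,x)=\big(x_1-p+px_2,\ -x_1-p,\ x_1^2-p\big),\qquad x\in\mathbb R^2.$$
Here $S=\{x\mid x_1=0\}$, and MSCQ holds with $\kappa_f=1$. The cone $K:=K_S(g)$ is the ray generated by $-(1,1,1)$, so (6.2) holds. The unit multipliers in the definition of $\sigma_K$ are $(1,0,0)$ and $(0,1,0)$, which gives $\sigma_K=1$. By Theorem 6.1, this system and every other $K$-perturbation have RS with exact bound $1$. Theorem 4.1 also applies, since no nonzero $\lambda\in\ker A^*$ satisfies its condition (a).

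In contrast, $\lambda=(1,1,1)$ violates (1.5) at $v=0$, $u=(0,1)$ for every splitting with $l_1>0$. It also satisfies condition (b) of Theorem 4.1 with $w=0$ and $d=(0,1)$. Indeed, the Hessian term vanishes, while $\overline\chi_P\ge0\ge\underline\chi_C$ in the zero direction. So neither Theorem 3.5 nor Theorem 4.3 of [9] applies, and neither does [3, Proposition 3.3]. The relaxed constant positive linear dependence condition used in [12] fails as well, because the gradient of the third constraint vanishes at $\bar x$ but not identically near it.

**Example 6.4 (super-regularity cannot be dropped).** Let $\bar x=0$ and
$$C=\{z\mid z_1=0\}\cup\{z\mid z_2=0,\ z_3\le0\},\qquad f(x)=(x_2,x_2,x_1^2),\qquad v=(-1,0,-1).$$
MSCQ holds because $\operatorname{dist}(f(x);C)=|x_2|$. Every nonzero element of $N_C(0)\cap\ker A^*$ is a positive multiple of $(0,0,1)$. So (6.2) holds for the ray generated by $v$.

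For $t>0$, the solution set of $f(x)+tv\in C$ is $\{x_2=t\}\cup\{x_2=0,\ x_1^2\le t\}$. The point $(\sqrt t+t,0)$ has distance $t$ from this set, but its residual is at most $2t^{3/2}+t^2$. Hence RS fails.

## 7. Concluding Remarks

Linearizing along the nominal solution set allows Robinson stability to be verified for degenerate systems with nonisolated solutions. Theorem 3.5 gives the exact condition and the largest bound for each first-order class. Theorems 5.1 and 6.1 identify the cones of perturbations that turn MSCQ into a uniform estimate.

Except in Corollary 6.2, our necessity statements concern classes of systems. An individual system can be stable when $\sigma=0$, as the constant mapping $g\equiv0$ with $C=\{0\}$ and $S=\{\bar x\}$ shows. Theorem 4.1 is only a sufficient condition. A necessary and sufficient second-order condition for the boundary directions excluded from Corollary 6.2 remains to be found.
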